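\documentclass[10pt,pra,letterpaper,twocolumn,floatfix]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\begin{document}
\title{The QUBO Obstruction for Strongly Regular Graphs via a Single Edge Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strongly regular graphs, or SRGs, are natural targets for quadratic
unconstrained binary optimization, or QUBO. Osorio, Andagana, Gonz\'alez,
Czartowski and Goyeneche recently proved that the labeled SRGs with given
parameters, when there are any, form the set of global minimizers of a quadratic
in the edge variables precisely when all regular graphs of that order and degree
are among them. Their proof averages over the symmetric group and classifies the
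invariant quadratics. We give a proof that needs neither step and evaluates the
energy on just eight graphs. Switching two edges of a minimizer must give
another minimizer, whereas a suitable switch changes a common-neighbor count.
The same argument proves that the only nontrivial exceptions are perfect
matchings, their complements and the pentagon, a list whose completeness the
original work supports by a growth heuristic. It also applies to Conway's
$99$-graph problem after symmetry breaking.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Many combinatorial searches can be phrased as the minimization of a quadratic
polynomial in binary variables, a format known as QUBO and shared by a wide range
of classical and quantum solvers \cite{boros,lucas}. Constraints of higher degree
are usually brought into this format by adding auxiliary variables. These are
costly, and one would like to know when they can be dispensed with.

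A strongly regular graph, abbreviated SRG, with parameters $(N,k,\lambda,\mu)$ is
a $k$-regular graph on $N$ vertices in which two distinct vertices have $\lambda$
common neighbors if they are adjacent and $\mu$ if they are not \cite{brouwer}.
Finding such graphs is notoriously hard, the case $(99,14,1,2)$ being the subject
of a prize problem of Conway \cite{conway}. With one binary variable for each
pair of vertices, the obvious penalty for the common-neighbor conditions has
degree four.

Could a cleverer penalty have degree two? Osorio \textit{et al.}\ \cite{osorio}
showed that it cannot, unless $k$-regularity alone already forces the target
parameters. Their argument, the only earlier proof we know of, replaces a
candidate energy by its mean over all $N!$ relabelings, determines a spanning set
for the relabeling-invariant quadratics, and evaluates that set on regular
graphs. Identifying the exceptional parameters is then a separate task. Their
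Corollary~1 gives the list, and their Appendix~A\,3 supports its completeness in
general by appealing to the rapid growth of the number of regular graphs.

Here we obtain the theorem and the list together, from one local identity. We
exhibit three moves on disjoint sets of edge variables, one of which switches two
edges and any two of which amount to a relabeling. A quadratic that is minimal on
the relabelings is then minimal on the switched graph as well.

The ingredients have precedents. That a quadratic cannot detect the parity of
three bits is a standard fact \cite{minsky,anthony}; see Ref.~\cite{weis} for
the ground states of two-local Hamiltonians on three bits. Edge switches are a
classical tool for degree sequences \cite{fhm}, and Barrus
\cite[Lemma~2.1]{barrus} observed that a switch coincides with a transposition
when the two transposed vertices have the same neighbors elsewhere. The closest
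precedent is in Ref.~\cite{osorio} itself, whose Appendix~A\,5 reports an
eight-term certificate, obtained by linear programming, for one symmetry-broken
instance of the Petersen graph. That certificate is a special case of our
identity. What we add is that such an identity accompanies every switch in every
graph, and that it suffices for the whole theorem.

Section~\ref{sec:proof} contains the complete proof, which relies on no outside
result. Section~\ref{sec:discussion} compares it with the original one.
Appendix~\ref{app:frames}, which the proof does not use, applies the identity to
symmetry-broken instances.

\section{One switch rules out an auxiliary-free QUBO}
\label{sec:proof}

After fixing notation, we show that a quadratic energy cannot penalize a switch,
and then that strong regularity requires it to do so.

\subsection{From graphs to quadratic energies}

We keep the notation of Ref.~\cite{osorio}. A simple graph on $\{0,\dots,N-1\}$
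is identified with its vector $x$ of edge variables
$x_{i,j}=x_{j,i}\in\{0,1\}$, $i\ne j$. A \emph{quadratic} is any real polynomial
$f$ of degree at most two in these variables, with no symmetry assumed, and
$\mathcal{M}(f)$ is the set of graphs on which $f$ is smallest. We write $R$ for
the set of $k$-regular graphs and $S\subseteq R$ for the set of SRGs with
parameters $(N,k,\lambda,\mu)$. Both sets are closed under relabeling of the
vertices. The non-negative quadratic
\begin{equation}\label{eq:Hgen}
H_{\mathrm{gen}}=\sum_{i}\Bigl(\sum_{j\ne i}x_{i,j}-k\Bigr)^{2}
\end{equation}
has $R$ as its zero set.

\subsection{A quadratic energy cannot penalize a switch}

Let $a,b,c,d$ be distinct vertices such that $ac$ and $bd$ are edges of $x$ while
$ad$ and $bc$ are not. The \emph{switch} of $x$ at $(a,b,c,d)$ is the graph in
which $ac,bd$ have been replaced by $ad,bc$.

\begin{lemma}\label{lem:switch}
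If $x$ and its relabelings by $(a\,b)$, $(c\,d)$ and $(a\,b)(c\,d)$ minimize a
quadratic $f$, then so does the switch of $x$ at $(a,b,c,d)$.
\end{lemma}

\begin{proof}
With $u$ running over all vertices outside $\{a,b,c,d\}$, define three moves,
\begin{align*}
\alpha&:\ \text{exchange each $x_{a,u}$ with $x_{b,u}$},\\
\beta&:\ \text{exchange each $x_{c,u}$ with $x_{d,u}$},\\
\gamma&:\ \text{flip the bits $x_{a,c}$, $x_{b,d}$, $x_{a,d}$, $x_{b,c}$}.
\end{align*}
They are involutions acting on three disjoint sets of variables, and therefore
\begin{multline}\label{eq:eight}
f(x)+f(\alpha\gamma x)+f(\beta\gamma x)+f(\alpha\beta x)\\
=f(\gamma x)+f(\alpha x)+f(\beta x)+f(\alpha\beta\gamma x).
\end{multline}
Indeed, each monomial of $f$ misses one of the three sets, so it is unchanged by
the corresponding move, and that move carries the four graphs on the left to the
four on the right.

Either transposition $(a\,b)$ or $(c\,d)$ exchanges $\{ac,bd\}$ with $\{ad,bc\}$
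and fixes the pairs $ab$ and $cd$. The three relabelings in the statement are
thus $\alpha\gamma x$, $\beta\gamma x$ and $\alpha\beta x$, and the left side of
Eq.~\eqref{eq:eight} equals $4\min f$. Every term on the right must then equal
$\min f$, and $\gamma x$ is the switch.
\end{proof}

In physical terms, the three moves behave as three effective spins. Relabelings
have even parity, the switch has odd parity, and telling the two classes apart
would take a three-body coupling.

\subsection{Strong regularity does not survive a switch}

We can now prove Theorem~1 of Ref.~\cite{osorio}.

\begin{theorem}\label{thm:main}
Suppose that $S$ is nonempty. Then $S=\mathcal{M}(f)$ for some quadratic $f$ if
and only if $S=R$, in which case one may take $f=H_{\mathrm{gen}}$.
\end{theorem}

\begin{proof}
Since $\mathcal{M}(H_{\mathrm{gen}})=R$, only necessity needs an argument. Let
$\mathcal{M}(f)=S$ and fix $x\in S$. For vertices $a\ne b$, let $P(a,b)$ be the
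set of neighbors of $a$ that are neither equal nor adjacent to $b$. Regularity
gives $|P(a,b)|=|P(b,a)|$, and we claim that
\begin{equation}\label{eq:private}
|P(a,b)|\le 1 .
\end{equation}
Otherwise, choose distinct $c,z\in P(a,b)$ and any $d\in P(b,a)$. By
Lemma~\ref{lem:switch}, the switch at $(a,b,c,d)$ lies in $S$. This switch leaves
the neighborhood of $z$ intact, and in the neighborhood of $c$ it replaces $a$,
which is adjacent to $z$, by $b$, which is not. So $c$ and $z$ lose a common
neighbor while $x_{c,z}$ stays the same, and the two graphs cannot both lie in
$S$.

Now fix a vertex $v$, with its $k$ neighbors $u$ and its $\ell=N-1-k$
non-neighbors $w$. Each of the $k\ell$ pairs $(u,w)$ has $w\in P(u,v)$ if it is
an edge and $u\in P(v,w)$ if it is not. By Eq.~\eqref{eq:private}, the former
happens at most once for each $u$ and the latter at most once for each $w$, so
\begin{equation}\label{eq:count}
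k\ell\le k+\ell .
\end{equation}
Hence $k\le1$, or $\ell\le1$, or $k=\ell=2$. In these cases $N$ and $k$ determine
a regular graph up to relabeling. It is the empty graph or a perfect matching,
the complement of one of these, or the pentagon. Every member of $R$ is thus a
relabeling of $x$, and $S=R$.
\end{proof}

The last step has also located the exceptions, which proves the classification
stated in Corollary~1 of Ref.~\cite{osorio}.

\begin{corollary}\label{cor:class}
Apart from the empty and complete graphs, the SRGs for which $S=\mathcal{M}(f)$
for some quadratic $f$ are exactly the perfect matchings, their complements the
cocktail-party graphs, and the pentagon.
\end{corollary}

\begin{proof}
Equation~\eqref{eq:count} leaves only these graphs. Each of them is strongly
regular and is the unique regular graph of its order and degree, so
$H_{\mathrm{gen}}$ encodes it.
\end{proof}

For Conway's parameters, $k=14$ and $\ell=84$ violate Eq.~\eqref{eq:count}. No
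quadratic then has $\mathcal{M}(f)=S$, and this remains true if $S$ is empty,
because a function on a finite set attains its minimum.

\section{Discussion and Conclusions}
\label{sec:discussion}

The proof in Ref.~\cite{osorio} is already brief, but it passes through a second
energy, the mean of $N!$ copies of the first, and through a description of all
invariant quadratics. Both are avoided here. The given energy is evaluated on
eight explicit graphs, the only symmetries entering the identity are two
transpositions, and all monomials are treated alike, whether their edges meet or
not. The argument also constructs a regular graph that is not strongly regular,
one switch away from a solution, where the averaging proof needs such a graph to
be supplied before it can exclude a given parameter set. This is why the
classification requires no further work. The exceptional graphs are determined by
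their degree sequences, and graphs with that property have a general structure
theory \cite{tyshkevich}, for which the count~\eqref{eq:count} is a sufficient
substitute in our setting.

No generality is lost by arguing locally. Averaging shows more broadly that if
$\mathcal{M}(f)$ is closed under relabeling, then membership in it depends only
on the degree sequence. This also follows from Lemma~\ref{lem:switch} and the
classical theorem that two graphs with the same degree sequence are, up to
relabeling, connected by switches \cite{fhm}. For SRGs that theorem is
unnecessary, since one switch already leaves $S$.

Locality has the further advantage that the identity remains available when some
edge variables are frozen, provided two suitable transpositions survive.
Appendix~\ref{app:frames} illustrates this. Some hypothesis of this kind is
needed, since Ref.~\cite{osorio} reports an exact quadratic for a symmetry-broken
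instance of the Paley graph on nine vertices. We have not determined all the
instances for which this occurs.

\appendix

\section{The same switch in symmetry-broken frames}
\label{app:frames}

A \emph{frame} prescribes the values of some edge variables, and a
\emph{completion} is a graph that agrees with it. An \emph{exact encoding} of the
frame is a quadratic in the free variables whose minimizers among the completions
are precisely those in $S$. If the moves $\alpha,\beta,\gamma$ map completions to
completions, then Eq.~\eqref{eq:eight} involves completions only, and the proof
of Lemma~\ref{lem:switch} applies to minimization within the frame. An exact
encoding is therefore impossible whenever some completion in $S$ has distinct
$c,z\in P(a,b)$ and $d\in P(b,a)$ for which the three moves respect the frame. We
apply this to two of the canonical frames defined in Appendix~B of
Ref.~\cite{osorio}.

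\paragraph*{Petersen frame.}
For $(10,3,0,1)$ the frame fixes the neighborhoods of $0$, $1$ and $4$ to be
$\{1,2,3\}$, $\{0,4,5\}$ and $\{1,6,7\}$. Joining $5$ to $8$ and $9$ and adding
the hexagon $2,6,8,3,7,9$ completes it to a Petersen graph. Take
$(a,b,c,d)=(6,7,8,9)$ and $z=2$. The frame treats $6$ like $7$ and $8$ like $9$,
and leaves the pairs among these four vertices free, so the moves respect it and
there is no exact encoding. This recovers by hand the result of the computation
over $2^{21}$ completions in Ref.~\cite{osorio}, and Eq.~\eqref{eq:eight} becomes
the certificate given there.

\paragraph*{Conway frame.}
For $(99,14,1,2)$ the frame fixes the neighborhood of $0$ to be $\{1,\dots,14\}$,
sets $x_{2,15}=1$, and sets $x_{1,j}=1$ for $15\le j\le26$ and $x_{1,j}=0$ for
$j\in C=\{27,\dots,98\}$. This frame is not decided in Ref.~\cite{osorio}.

\begin{observation}
The Conway frame has no exact encoding.
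\end{observation}

\begin{proof}
An exact encoding would have a minimizer $x\in S$. Take distinct $a,b\in C$.
Every vertex outside $C$ is adjacent to $0$ or to $1$, and $a$ shares two
neighbors with each of these, so at most four neighbors of $a$ lie outside $C$.
At most three neighbors of $a$ are equal or adjacent to $b$. Hence $P(a,b)$
contains at least seven vertices of $C$, and likewise $P(b,a)$, so $c$, $z$ and
$d$ can be chosen in $C$. The only prescribed variables at a vertex $j\in C$ are
$x_{0,j}=x_{1,j}=0$, and the three moves therefore respect the frame.
\end{proof}

\end{document}
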